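\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vskip10pt\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{The Computational Complexity of t-process Regression with Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A t-process regression model with independent errors gives every curve its own random scale. Its posterior can have many modes, and its predictions are integrals over all the scales. The model is therefore regarded as intractable and is fitted by approximations of unknown accuracy. In this paper, we determine when inference is tractable. The answer depends on the pattern of observed points only through its chain length $\tau$, the largest number of curves that can be ordered so that each observes a new point. For arbitrary data and kernel, of total size $N$, the posterior can be sampled, and the marginal likelihood and predictive moments computed to any given accuracy, in time $N^{O(\tau)}$ for each $\tau$. Conversely, under the randomized exponential time hypothesis, every pattern requires time $N^{\Omega(\tau)}$. Thus inference takes polynomial time when the curves share a design or each misses a bounded number of points, while it is NP-hard under dropout. The main tool is a representation of the likelihood, up to a constant factor, as a maximum of $N^{O(\tau)}$ log-concave functions. With contaminated-normal errors, sampling is NP-hard even on a common design.
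\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that $J$ response curves are noisy records of one unknown function of a covariate $x$. A process regression model for such data is
\begin{equation}\label{model}
y_j(x)=f(x)+\epsilon_j(x),\qquad j=1,\ldots,J,
\end{equation}
where $f$ and the errors $\epsilon_j$ are random processes. When all of them are Gaussian, prediction is a matter of linear algebra, but one outlying curve can ruin it.

Heavy-tailed processes are the usual remedy, and their use has been shaped by computation. A sum of independent t-processes has no closed-form density (Rasmussen and Williams, 2006, Section 9.9). For this reason Shah et al.\ (2014) and Wang et al.\ (2017b) let the function and the error share one random scale, and Cao et al.\ (2018) used the same device for slash and contaminated-normal processes. Wang et al.\ (2017a) pointed out that a shared scale leaves the Gaussian predictive mean unchanged. They proposed the \emph{independent error model}, with a separate scale for $f$ and for each curve. Finding its integrals intractable and MCMC too expensive, they fitted it by h-likelihood, with all curves of a group observed at the same points. For t errors that are independent from point to point, MCMC (Neal, 1997) and Laplace, variational and expectation propagation approximations (Jyl\"anki et al., 2011) are in common use.

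To our knowledge, none of these methods is known to reach a given accuracy in polynomial time on arbitrary data. The posterior is of poly-t type (Dr\`eze, 1977). The classical formulas for such densities leave an integral whose dimension grows with $J$ (Richard and Tompa, 1980). The posterior is not log-concave, and an isolated observation can create a mode (Agrawal et al., 2026). The t likelihood is well behaved when a full scatter matrix is estimated with the location (Kent and Tyler, 1991; \v{S}evera, 2023), but that structure is absent here.

In this paper, we settle whether the intractability is real. We show that the cost of inference is governed by one combinatorial number $\tau$, which depends only on which curves are observed at which points. An exponent proportional to $\tau$ in the running time is sufficient. Under a standard hypothesis it is also necessary, for every pattern of observation. A common design has $\tau=1$. Hence the integrals of Wang et al.\ (2017a) can be computed in polynomial time, however many curves, points and outliers there are. Their assumption of a common design, made for convenience, cannot simply be dropped: if subjects may leave the study at different times, the problem is NP-hard.

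The closest precedent for our method is Koehler et al.\ (2022), who sample Ising models by placing a grid on a few large eigendirections of the interaction matrix. We borrow that idea. Their matrix is fixed, whereas here the directions of non-convexity rotate with $f$, and most of our work goes into this difficulty. Montanari and Wu (2024) use a different decomposition to sample sparse regression posteriors under a random design. The number $\tau$ is the chain length which governs weighted sparsification in Brakensiek and Guruswami (2025). Hardness of minimization with coordinatewise concave penalties is familiar (Chen et al., 2014). Our lower bound concerns integration and applies to every family of designs.

Section 2 describes the model and the chain length. Section 3 gives the decomposition of the likelihood and the resulting procedure, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are collected in the Appendix.

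\section{Independent error models with general designs}

\subsection{Posterior distributions}

Groups of curves are independent given the hyperparameters, so we treat one group. Number the distinct covariate values $1,\ldots,n$ and call them points. Curve $j$ is observed on a nonempty set $O_j$ of points, its \emph{design}, and every point lies in some design. Let $P_j$ be the diagonal projection of $\R^n$ onto the coordinates in $O_j$. Let $y_j\in\R^n$ hold the responses of curve $j$, with zeros outside $O_j$. We write $f\in\R^n$ for the values of the regression function, and $K$ for the kernel matrix, assumed positive definite.

The TP-TP version of model (\ref{model}) is
\begin{align*}
&f\mid r_0\sim N(0,r_0K), && r_0\sim \mathrm{IG}(\nu_0,\nu_0-1),\\
&y_j\mid f,r_j\sim N(P_jf,\ \phi r_jP_j), && r_j\sim \mathrm{IG}(\nu_1,\nu_1-1).
\end{align*}
Here $\nu_0,\nu_1>1$, the random effects $r=(r_0,\ldots,r_J)$ are independent, and the curves are independent given $(f,r)$. The GP-TP model has $r_0=1$. The hyperparameters are given, and we do not assume that the data come from the model.

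Choose the unit of response so that $2(\nu_1-1)\phi=1$. After $r$ is integrated out, the posterior density of $f$ is proportional to $p(f)=\exp\{-U(f)-U_0(f)\}$, where
\begin{equation}\label{U}
U(f)=\sum_{j=1}^J a_j\log q_j(f),\qquad q_j(f)=1+|P_jf-y_j|^2,
\end{equation}
and $a_j=\nu_1+|O_j|/2$. In the GP-TP model, $U_0(f)=f^TK^{-1}f/2$. In the TP-TP model, $U_0=a_0\log q_0$, with $a_0=\nu_0+n/2$ and $q_0(f)=\nu_0-1+f^TK^{-1}f/2$. Given $f$ and the data, the random effects are independent, with
\begin{equation}\label{rpost}
r_0\sim \mathrm{IG}(a_0,q_0(f)),\qquad r_j\sim \mathrm{IG}(a_j,(\nu_1-1)q_j(f)).
\end{equation}
Wang et al.\ (2017a) estimate $r$ from the score equations of the h-likelihood $h_1(r)$, the joint log density of the data and $r$.

\subsection{Chain length}

A \emph{chain} is a sequence of designs in which each contains a point that lies in none of the earlier ones. The \emph{chain length} $\tau$ of a family of designs, or of a data set, is the largest length of a chain in it. For example,
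\begin{itemize}
\item common design: $\tau=1$;
\item at most $m$ distinct designs: $\tau\le m$;
\item every curve misses at most $m$ points: $\tau\le m+1$, although the number of distinct designs can be of order $n^m$;
\item dropout, where $O_j=\{1,\ldots,n_j\}$: $\tau$ is the number of distinct $n_j$;
\item pointwise t errors, where each observation is its own curve: $\tau=n$.
\end{itemize}
We write $C_\tau$ for constants that depend only on $\tau$, and $C$ for absolute constants.

\section{Inference with guaranteed accuracy}

The input consists of the designs, the responses, $K$, $\phi$, $\nu_0$ and $\nu_1$, with numbers given as rationals. For prediction at $x_*$ it also contains the kernel values involving $x_*$. Let $N$ be its length in bits plus $\nu_0+\nu_1$. Eigenvectors, function values, solutions of convex programs and random draws are computed to polynomially many digits. As is customary, we do not track these exponentially small rounding errors.

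\subsection{Log-concave decomposition}

Our main structural result concerns the likelihood alone.

\head{Theorem 1} \textit{Let $U$ have the form (\ref{U}) with any exponents $a_j\ge1$, and put $A=\sum_{j=1}^Ja_j$. Let $R\ge\max(2,|y_1|,\ldots,|y_J|)$ and $0<\eps\le1$. There are convex $A$-Lipschitz functions $U_1,\ldots,U_M$ on $\R^n$, with
\[
M\le C_\tau\,(JA\log R/\eps)^{\tau},
\]
such that
\begin{equation}\label{decomp}
U(f)\le\min_{i\le M}U_i(f)\le U(f)+\eps\qquad\mbox{for all } |f|\le R.
\end{equation}
Each $U_i$ can be constructed and evaluated in time $C_\tau$ times a fixed polynomial in the length of the data, $\log(R/\eps)$ and the number of digits used.}

\head{Remark 1} The starting point is easiest to see for a common design. With $w_j=a_j/q_j(f)$,
\[
\nabla^2U(f)=2\Big(\sum_jw_j\Big)I-4\sum_j w_j\frac{(f-y_j)(f-y_j)^T}{q_j(f)} .
\]
The subtracted matrix has trace below $4\sum_jw_j$, so the Hessian has at most one negative eigenvalue. Its direction changes with $f$; for a single curve it is the radial direction. Thus fixing a few linear functionals of $f$ does not restore convexity. The proof instead keeps the precisions of the curves as variables. On each of a small number of convex regions, a penalty on $2\tau$ linear functionals of the precisions makes the joint objective convex.

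\head{Remark 2} After multiplication by any log-concave prior, the functions $e^{-U_i}$ remain log-concave. So among any $M+1$ points of the ball, two are joined by a segment on which the log posterior never falls more than $\eps$ below its smaller end value. In this sense there are at most $M$ well-separated modes.

\subsection{Estimation procedure}

The procedure lists the log-concave pieces, integrates each of them, and uses their mixture as a proposal for rejection sampling.

\head{Theorem 2} \textit{Consider the TP-TP or GP-TP model, with arbitrary data of chain length $\tau$ and arbitrary $K$. For $0<\eps<1/2$, each of the following can be done in time $C_\tau(N/\eps)^{C\tau}$.}
\begin{itemize}
\item[(a)] \textit{Draw $(f,r)$ from a law within total variation distance $\eps$ of the posterior.}
\item[(b)] \textit{With probability at least $1-\eps$, compute the marginal likelihood and the posterior variance $\sigma^2$ of $f(x_*)$ with relative error at most $\eps$, and the posterior mean of $f(x_*)$ with error at most $\eps\sigma$.}
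\item[(c)] \textit{Deterministically find $\hat r$ with $h_1(\hat r)\ge\sup_rh_1(r)-\eps$.}
\end{itemize}

For bounded $\tau$, the time is polynomial in the number of curves and the number of points together. It depends only polylogarithmically on the size of the outliers and on the condition number of $K$. Part (a) gives the posterior probability that a curve has a large scale, and so is outlying. Part (b) allows hyperparameter values to be compared without a Laplace approximation.

\section{Lower bounds}

\subsection{General designs}

The randomized exponential time hypothesis (rETH) states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{sv})$. The next result shows that the exponents in Theorems 1 and 2(a,b) have the right order for every family of designs.

\head{Theorem 3} \textit{Fix a rational $\nu_1>1$ and any finite family $\mathcal O$ of designs, with chain length $\tau$. Consider the GP-TP model for data sets whose designs belong to $\mathcal O$.}
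\begin{itemize}
\item[(a)] \textit{For each $J=m\tau$ with $m\ge2$, there are $J$ curves and a radius $R$, with $A+\log R=O(J\log J)$, such that any convex functions satisfying (\ref{decomp}) with $\eps=1$ number at least $(J/\tau)^\tau$.}
\item[(b)] \textit{Assume rETH. There are absolute constants $c>0$ and $\tau_0$ such that, if $\tau\ge\tau_0$, no randomized algorithm with running time $O(N^{c\tau})$ samples the posterior within total variation distance $1/4$, or computes the marginal likelihood within a factor $2$ with probability $3/4$.}
\end{itemize}
\textit{Moreover, when $n$ is unrestricted, neither task in (b) can be done in polynomial time for dropout designs, or for pointwise t errors, unless $\mathrm{NP}=\mathrm{RP}$.}

\vskip10pt
Theorems 2 and 3 together classify all patterns of observation.

\head{Corollary 1} \textit{Let $\mathcal D$ be any collection of finite families of designs, and consider the data sets whose designs all belong to one member of $\mathcal D$. Under rETH, the GP-TP posterior of these data sets can be sampled in polynomial time if and only if the members of $\mathcal D$ have bounded chain length. The same holds for approximating the marginal likelihood.}

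\head{Remark 3} These are worst-case statements. The hard instances use a specially chosen $K$, and responses of widely different magnitudes with polynomially many digits. Every positive definite $K$ arises from a linear kernel with suitable covariates, and the kernel family of Wang et al.\ (2017a) contains a linear term.

\subsection{Contaminated-normal errors}

Theorem 2 relies on the t distribution as well as on the design. For contaminated-normal errors, $1/r_j$ takes the values $1$ and $\lambda$, with fixed positive probabilities and a fixed $\lambda\in(0,1)$.

\head{Theorem 4} \textit{Fix any such error law and let $f\sim N(0,K)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the posterior of $(f,r)$ within total variation distance $1/4$. This holds even for a common design, with $K$ a multiple of the identity and responses bounded by a polynomial in $J$.}

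\section{Concluding remarks}

Joint error models were adopted because independent heavy-tailed errors seemed to rule out accurate computation. We have shown that, for t-process errors attached to whole curves, the obstacle lies in the pattern of observation. It is measured by the chain length, and it is absent on a common design. On that design the contaminated-normal process remains hard, which gives a computational reason to prefer the t-process.

The constant $C_\tau$ in our proof is very large, even for $\tau=1$, and we do not claim that the procedure competes with h-likelihood in practice. A practical sampler with the same guarantee remains to be found. We have also left open the slash process, and the complexity of dropout designs when the responses are polynomially bounded.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

Let $S_k=\{j:k\in O_j\}$ be the set of curves that observe point $k$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Given an ordering of the curves, call a curve a \emph{record} if it observes a point that no earlier curve observes. The designs of the records form a chain covering all points, so there are at most $\tau$ records. Until the end of the proof of Theorem 1, the constants in $O(\cdot)$ depend only on $\tau$, and $\kappa=7\tau$.

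The first lemma uses a standard random-order argument. Similar bounds appear for feedback graphs in Alon et al.\ (2017).

\head{Lemma 1} \textit{For any positive $\omega_1,\ldots,\omega_J$,
\[
\sum_{j=1}^J\ \max_{k\in O_j}\frac{\omega_j}{\sum_{i\in S_k}\omega_i}\le\tau .
\]}

\textbf{Proof}: Order the curves by independent exponential times with rates $\omega_j$. For $k\in O_j$, curve $j$ is the first member of $S_k$ with probability $\omega_j/\sum_{i\in S_k}\omega_i$, and it is then a record. So the sum is at most the expected number of records. $\sharp$

\vskip10pt
Next we approximate all the $q_j(f)$ within a constant factor. A \emph{frame} consists of curves $i_1,\ldots,i_t$ whose designs form a chain covering all points, and powers of two $\sigma_1,\ldots,\sigma_t\in[1,1+4R^2]$. There are at most $C_\tau(J\log R)^\tau$ frames. For a point $k$, let $l$ be the first index with $k\in O_{i_l}$, and put $z_k=(y_{i_l})_k$ and $\rho_k=\sigma_l$. With $\rho=\diag(\rho_k)$, define
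\begin{gather*}
d_j=P_jz-y_j,\qquad u_j=|d_j|^2+\max_{k\in O_j}\rho_k,\\
f_g=z+\rho^{1/2}g,\qquad \mathcal E=\{f_g:|g|^2\le2\tau\}.
\end{gather*}

\head{Lemma 2} \textit{In every frame, $q_j(f)\le\kappa u_j$ for all $f\in\mathcal E$ and all $j$. For every $f$ with $|f|\le R$, there is a frame in which $f\in\mathcal E$ and $u_j\le\kappa q_j(f)$ for all $j$.}

\vskip10pt
\textbf{Proof}: For $f\in\mathcal E$ we have
\begin{equation}\label{local}
|P_j(f-z)|^2\le2\tau\max_{k\in O_j}\rho_k .
\end{equation}
Hence $q_j(f)\le1+2|d_j|^2+4\tau\max_{k\in O_j}\rho_k\le\kappa u_j$.

Now let $|f|\le R$. Order the curves by increasing $q_j(f)$, let $i_1,\ldots,i_t$ be the records, and choose $\sigma_l\le q_{i_l}(f)<2\sigma_l$. Then
\[
\sum_k(f_k-z_k)^2/\rho_k\le\sum_lq_{i_l}(f)/\sigma_l\le2\tau,
\]
so $f\in\mathcal E$. If $k\in O_j$, the first curve to observe $k$ comes no later than $j$, so $\rho_k\le q_j(f)$. By (\ref{local}), $|d_j|^2\le(2+4\tau)q_j(f)$. Thus $u_j\le(3+4\tau)q_j(f)\le\kappa q_j(f)$. $\sharp$

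\vskip10pt
Fix a frame, and let $\mathcal B=[1/\kappa,\kappa]^J$. For $v\in\mathcal B$, define
\[
\omega_j=\frac{a_j}{u_j},\qquad D_k(v)=\sum_{j\in S_k}\omega_jv_j,\qquad D_k=D_k(\mathbf 1),\qquad \mu_j=\max_{k\in O_j}\frac{\omega_j}{D_k}.
\]
We regard $\mu$ as a measure on the curves. By Lemma 1 its total mass is at most $\tau$. Let $T(f,v)$ be the $n\times J$ matrix with entries
\[
T(f,v)_{kj}=\Big\{\frac{2a_j}{D_k(v)}\Big\}^{1/2}\frac{(P_jf-y_j)_k}{u_j}.
\]
For $(f,v)\in\mathcal E\times\mathcal B$, its $j$th column satisfies
\begin{equation}\label{col}
|T_j(f,v)|^2\le\frac{2q_j(f)}{u_j}\max_{k\in O_j}\frac{\omega_j}{D_k(v)}\le2\kappa^2\mu_j .
\end{equation}
In particular $\|T(f,v)\|_F=O(1)$. For $f\in\mathcal E$, put $v_j(f)=\min\{\kappa,u_j/q_j(f)\}$. Lemma 2 shows that $v(f)\in\mathcal B$.

The ellipsoid $\mathcal E$ has dimension $n$. The next lemma shows that, for our purpose, a bounded number of its points represent all of it.

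\head{Lemma 3} \textit{For every $\gamma>0$ there is a set $\mathcal N\subset\mathcal E$, of cardinality bounded in terms of $\tau$ and $\gamma$ alone, with the following property. For each $f\in\mathcal E$ there is $f^0\in\mathcal N$ such that, with $v^0=v(f^0)$, $T^0=T(f^0,v^0)$ and $v=v(f)$,
\begin{equation}\label{cell}
\sum_j\mu_j|v_j-v_j^0|\le\gamma,\qquad |T(f,v^0)\xi|^2\le|T^0\xi|^2+\gamma|\xi|^2\quad\mbox{for all }\xi\in\R^J .
\end{equation}}

\textbf{Proof}: Let $0<\beta\le1/(2\kappa^2)$, to be chosen at the end.

\emph{Step 1: blocks of points.} Suppose that the class $\{S_k\}$ shatters a set of curves. Then each of these curves observes a point that the others miss, so their designs form a chain. The class therefore has VC dimension at most $\tau$. By Haussler (1995), under any probability measure, a subfamily whose pairwise symmetric differences have measure above $\delta$ has at most $e(\tau+1)(2e/\delta)^\tau$ members.

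Choose greedily a maximal subfamily whose pairwise symmetric differences have $\mu$-measure above $\beta/2$. Assign each point to a nearest member, and split the resulting classes according to the value of $\rho_k$, which takes at most $\tau$ values. This partitions the points into blocks, whose number is bounded in terms of $\tau$ and $\beta$. For $k,k'$ in the same block,
\[
\rho_k=\rho_{k'},\qquad \mu(S_k\triangle S_{k'})\le\beta .
\]
Since $\omega_j\le\mu_jD_k$ for $j\in S_k$, we also have $D_k(v)-D_{k'}(v)\le\kappa\beta D_k\le\kappa^2\beta D_k(v)$. By symmetry,
\begin{equation}\label{Dratio}
D_{k'}(v)/D_k(v)=1+O(\beta)\qquad\mbox{for all }v\in\mathcal B .
\end{equation}
Fix one point in each block, and let $\bar k$ denote the one in the block of $k$.

\emph{Step 2: approximate symmetries.} Put $b_j=\rho^{1/2}d_j/u_j$, so that $|b_j|\le1$. Let $W$ be the matrix with columns $\mu_j^{1/2}b_j$. Let $F_0\subset\R^n$ be spanned by the left singular vectors of $W$ and of $T(z,\mathbf 1)$ whose singular values exceed $\beta^{1/2}$. Both matrices have Frobenius norm $O(1)$, so $\dim F_0=O(1/\beta)$. Let $Q$ be any block-diagonal orthogonal matrix that fixes $F_0$ pointwise. Then
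\begin{equation}\label{fixed}
\|W^T(Q-I)\|\le2\beta^{1/2},\qquad\|(Q-I)T(z,\mathbf 1)\|\le2\beta^{1/2}.
\end{equation}
We claim that, for $|g|^2\le2\tau$ and $v\in\mathcal B$,
\begin{align}
&\sum_j\mu_j|q_j(f_{Qg})-q_j(f_g)|/u_j=O(\beta^{1/2}),\label{symq}\\
&\|T(f_{Qg},v)-QT(f_g,v)\|=O(\beta^{1/2}).\label{symT}
\end{align}

To prove (\ref{symq}), expand
\begin{equation}\label{expand}
\frac{q_j(f_g)}{u_j}=\frac{q_j(z)}{u_j}+2b_j^Tg+\sum_kg_k^2\,\frac{\rho_k}{u_j}\,I(j\in S_k).
\end{equation}
By Cauchy--Schwarz and (\ref{fixed}), the linear term contributes at most
\[
2\tau^{1/2}|W^T(Q-I)g|=O(\beta^{1/2}).
\]
If $S_k$ is replaced by $S_{\bar k}$, the quadratic term becomes invariant under $Q$. Since $\rho_k\le u_j$ for $j\in S_k\cup S_{\bar k}$, this replacement changes it by at most $\beta|g|^2$ in $L^1(\mu)$. This proves (\ref{symq}).

To prove (\ref{symT}), first take $v=\mathbf 1$. Row $k$ of $T(f_g,\mathbf 1)-T(z,\mathbf 1)$ is $g_ke_k^T$, where
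\[
e_{kj}=I(j\in S_k)\,(2a_j\rho_k/D_k)^{1/2}/u_j .
\]
For $j\in S_k$ we have $e_{kj}^2\le2\omega_j/D_k\le2\mu_j$. Hence $|e_k|^2\le2$. Treating $S_k\triangle S_{\bar k}$ by this bound and $S_k\cap S_{\bar k}$ by (\ref{Dratio}), we get $|e_k-e_{\bar k}|^2=O(\beta)$. So
\[
T(f_g,\mathbf 1)=T(z,\mathbf 1)+E(g)+O(\beta^{1/2})
\]
in Frobenius norm, where $E(g)$ has rows $g_ke_{\bar k}^T$. As $Q$ is block-diagonal, $E(Qg)=QE(g)$. With (\ref{fixed}), this gives (\ref{symT}) for $v=\mathbf 1$.

In general $T(f,v)=\Delta T(f,\mathbf 1)$, where $\Delta=\diag\{D_k/D_k(v)\}^{1/2}$ has norm $O(1)$. By (\ref{Dratio}), $\Delta$ is within $O(\beta)$ of a diagonal matrix that is constant on blocks. Thus $\|\Delta Q-Q\Delta\|=O(\beta)$, and (\ref{symT}) follows.

\emph{Step 3: the net.} For each block, take the projection of $F_0$ onto the coordinates of the block. If this is a proper subspace of the coordinate space of the block, enlarge it by one unit vector of that space orthogonal to it. Let $F$ be the sum of the resulting spaces. Its dimension is bounded in terms of $\tau$ and $\beta$. For each $g$ there is a $Q$ as in Step 2 with $Qg\in F$: in each block, fix the projection of $F_0$, and turn the remaining component of $g$ towards the added vector.

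Let $\mathcal N=\{f_{g^0}\}$, where $g^0$ runs over a $\beta$-net of $\{g\in F:|g|^2\le2\tau\}$. Given $f=f_g$, choose $g^0$ within $\beta$ of $Qg$ and put $f^0=f_{g^0}$. By (\ref{expand}) and $|e_k|^2\le2$, both $q_j(f_g)/u_j$ and $T(f_g,v)$ are $O(1)$-Lipschitz in $g$ on the ball. The map $t\mapsto\min(\kappa,1/t)$ is $\kappa^2$-Lipschitz. Hence (\ref{symq}) and (\ref{symT}) give
\[
\sum_j\mu_j|v_j(f)-v_j^0|=O(\beta^{1/2}),\qquad\|T^0-QT(f,v^0)\|=O(\beta^{1/2}).
\]
Since $Q$ is orthogonal and $\|T^0\|=O(1)$, (\ref{cell}) holds once $\beta$ is small enough in terms of $\tau$ and $\gamma$. $\sharp$

\head{Proof of Theorem 1}: Choose $\gamma\in(0,1/\kappa]$, depending only on $\tau$, such that
\begin{equation}\label{gamma}
(1+\kappa\gamma)\Big[\Big\{\Big(\frac{2\tau}{2\tau+1}\Big)^{1/2}+(2\kappa^3\gamma)^{1/2}\Big\}^2+\kappa^2\gamma\Big]\le1 .
\end{equation}
Fix a frame and $f^0\in\mathcal N$. Let $\mathcal C$ be the set of all $(f,v)\in\mathcal E\times\mathcal B$ satisfying (\ref{cell}). It is compact and contains $(f^0,v^0)$. It is convex because $T(f,v^0)$ is affine in $f$.

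We use the familiar tangent bound for the logarithm (see e.g.\ Seeger and Nickisch, 2011). Put
\[
H(f,v)=\sum_j\{\omega_jv_jq_j(f)-a_j\log(v_j/u_j)-a_j\}.
\]
As $t-1-\log t\ge0$, we have $H(f,v)\ge U(f)$, with equality when $v_j=u_j/q_j(f)$ for all $j$.

Let $(f,v)\in\mathcal C$, and consider a direction $(\delta,\eta)\in\R^n\times\R^J$. Write $V=\diag(v_j)$, $\xi_j=a_j^{1/2}\eta_j$, $\zeta=V^{-1}\xi$ and $\delta_k'=\{2D_k(v)\}^{1/2}\delta_k$. The second derivative of $H$ in this direction is
\begin{equation}\label{hess}
|\delta'|^2+2\delta'^TT(f,v)\xi+|\zeta|^2\ \ge\ |\zeta|^2-|T(f,v)\xi|^2 .
\end{equation}

We now bound the negative term. Let $V^0=\diag(v_j^0)$. Since $v_j^0q_j(f^0)\le u_j$, the first inequality in (\ref{col}) and Lemma 1, with weights $\omega_jv_j^0$, give
\[
\|T^0V^0\|_F^2\le2\sum_j\max_{k\in O_j}\frac{\omega_jv_j^0}{D_k(v^0)}\le2\tau .
\]
Let $\Pi$ be the projection onto the $\min(2\tau,n)$ leading left singular vectors of $T^0V^0$. Then
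\[
\|(I-\Pi)T^0V^0\|^2\le 2\tau/(2\tau+1).
\]
By (\ref{col}) and (\ref{cell}),
\[
\|T^0(V-V^0)\|_F^2\le2\kappa^2\sum_j\mu_j(v_j-v_j^0)^2\le2\kappa^3\gamma .
\]
Also $D_k(v^0)-D_k(v)\le\gamma D_k\le\kappa\gamma D_k(v)$ and $|\xi|\le\kappa|\zeta|$. These bounds, with (\ref{cell}) and (\ref{gamma}), give
\begin{align*}
|T(f,v)\xi|^2&\le(1+\kappa\gamma)|T(f,v^0)\xi|^2\\
&\le(1+\kappa\gamma)\{|\Pi T^0\xi|^2+|(I-\Pi)T^0V\zeta|^2+\gamma|\xi|^2\}\\
&\le2|\Pi T^0\xi|^2+|\zeta|^2 .
\end{align*}
Put $\Theta=\Pi T^0\diag(a_j^{1/2})$, so that $\Theta\eta=\Pi T^0\xi$. By (\ref{hess}), for every $\theta\in\R^n$, the function $H(f,v)+|\Theta v-\theta|^2$ is jointly convex on $\mathcal C$.

The set $\Theta\mathcal B$ lies in a ball of radius $O(A^{1/2})$ in a space of dimension at most $2\tau$. Choose a grid of at most $C_\tau(A/\eps)^\tau$ values $\theta$ which comes within $\eps^{1/2}$ of each of its points. For every triple $i$ consisting of a frame, a point $f^0$ and a grid value $\theta$, define
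\begin{equation}\label{piece}
U_i(f)=\min_{(f',v)\in\mathcal C}\{H(f',v)+|\Theta v-\theta|^2+A|f-f'|\}.
\end{equation}
The number of triples is as stated. Each $U_i$ is $A$-Lipschitz, and it is convex as a partial minimum of a jointly convex function. Since $\log(1+|t|^2)$ is $1$-Lipschitz, $U$ is $A$-Lipschitz. Together with $H\ge U$, this gives $U_i\ge U$.

Conversely, let $|f|\le R$. Take the frame of Lemma 2, in which $v_j(f)=u_j/q_j(f)$. Take $f^0$ from Lemma 3, so that $(f,v(f))\in\mathcal C$, and take the grid value nearest to $\Theta v(f)$. The choice $(f',v)=(f,v(f))$ in (\ref{piece}) gives $U_i(f)\le U(f)+\eps$. This proves (\ref{decomp}).

The construction uses only greedy clustering, singular value decompositions and grids. Membership of $\mathcal C$ is tested by an eigenvalue computation. In the variables $(g,v)$, the set $\mathcal C$ has diameter $O(J^{1/2})$. By the Lipschitz bounds in Step 3 and $\sum_j\mu_j\le\tau$, it contains all points of $\mathcal E\times\mathcal B$ within $1/C_\tau$ of $(g^0,v^0)$, and hence a known ball of comparable radius. So the convex program (\ref{piece}) is solved in the stated time by the ellipsoid method (Gr\"otschel et al., 1988). $\sharp$

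\vskip10pt
For Theorem 2 we use two known facts.
\begin{itemize}
\item[(F1)] Let $\Psi$ be convex and $\Lambda$-Lipschitz on the ball of radius $R$ in $\R^n$, and given by an evaluation oracle. In time polynomial in $n$, $\log(2+\Lambda R)$ and $1/\delta$, one can sample the density proportional to $e^{-\Psi}$ on the ball within total variation distance $\delta$, and compute its normalizing constant with relative error $\delta$ with probability $1-\delta$. See Lov\'asz and Vempala (2006), or Kook and Vempala (2024, Theorems 1.6--1.8). The starting ball these algorithms need is obtained by minimizing $\Psi$.
\item[(F2)] If $X$ has a log-concave law and $s$ is a seminorm, then $Es(X)^4\le C\{Es(X)^2\}^2$ (Borell, 1974).
\end{itemize}

\head{Proof of Theorem 2}: Here $\poly$ denotes a polynomial in $N$ of absolute degree. The responses, $\nu_0-1$, its reciprocal and the eigenvalues of $K^{\pm1}$ are at most $e^{\poly}$ in magnitude. Put $\delta=(\eps/C)^5$. We consider integrals $\int\varphi p$, where $\varphi(f)=(1,f^T)\Phi(1,f^T)^T$ with $\Phi$ positive semidefinite. This includes $\varphi=1$.

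\emph{Truncation.} On the unit ball, $p\ge e^{-\poly}$ and the average of $\varphi$ is at least $\tr\Phi/(n+2)$. So $\int\varphi p\ge e^{-\poly}\tr\Phi$. If $|f|\ge2n^{1/2}\max_j|y_j|$, a curve that observes the largest coordinate of $f$ shows that $e^{-U(f)}\le4n/|f|^2$. Moreover $\varphi\le(1+|f|^2)\tr\Phi$ and $\int e^{-U_0}\le e^{\poly}$, and the prior has $E|f|^2=\tr K$. Markov's inequality therefore gives
\[
\int_{|f|>R}\varphi p\le e^{\poly}R^{-2}\,\tr\Phi\le\delta\int\varphi p
\]
for a radius with $\log R=\poly+\log(1/\delta)$. From now on we work on this ball.

\emph{Pieces.} In the GP-TP model, $U_0$ is convex. In the TP-TP model,
\begin{equation}\label{prior}
U_0(f)\le a_0\{wq_0(f)-\log w-1\}\qquad(w>0).
\end{equation}
The right side is convex in $f$, and the gap is at most $1/2$ when $1\le wq_0(f)\le1+a_0^{-1/2}$. A geometric grid of $\poly\cdot\log R$ values of $w$ achieves this for every $f$ in the ball. Combining this with Theorem 1 at accuracy $1$, we obtain log-concave functions $p_1,\ldots,p_{M'}$ to which (F1) applies, with
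\[
M'\le C_\tau(N/\eps)^{C\tau},\qquad \max_ip_i\le p\le e^2\max_ip_i .
\]
Thus $\alpha=p/\sum_ip_i$ lies between $1/M'$ and $e^2$. Put $Z_i=\int p_i$, and let $E_i$ denote expectation under $p_i/Z_i$.

We describe the algorithm with exact $Z_i$ and exact draws. It uses a number of them polynomial in $M'/\delta$. Applying (F1) with accuracy $(\delta/M')^C$ therefore adds at most $\delta$ to the total variation distance, the relative errors and the failure probability.

(a) Choose $i$ with probability proportional to $Z_i$, draw $f$ from $p_i/Z_i$, and accept it with probability $\alpha(f)/e^2$. An accepted draw has density proportional to $p$. With probability $1-\delta$, one of $CM'\log(1/\delta)$ attempts is accepted. Then draw $r$ from (\ref{rpost}).

(b) We have $\int\varphi p=\sum_iZ_iE_i(\varphi\alpha)$. As $\varphi^{1/2}$ is a seminorm of $(1,f^T)^T$, (F2) gives
\[
E_i\{(\varphi\alpha)^2\}\le C(E_i\varphi)^2\le CM'^2\{E_i(\varphi\alpha)\}^2 .
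\]
By Chebyshev's inequality, $C(M'/\delta)^3$ draws from each piece estimate $\int\varphi p$ with relative error $\delta$, with probability $1-\delta$. The marginal likelihood is an explicit multiple of $\int p$.

Given $(f,r)$, the value $f(x_*)$ has law $N(b^Tf,r_0s^2)$, where $b$ and $s^2$ are determined by the kernel. The posterior variance of $b^Tf$ is at most $\sigma^2$. Hence the average $\hat m$ of $b^Tf$ over $C\eps^{-3}$ draws from (a) is within $\eps\sigma/2$ of the posterior mean, with probability at least $1-\eps/2$. Now take
\[
\varphi(f)=(b^Tf-\hat m)^2+s^2E(r_0\mid f).
\]
By (\ref{rpost}), $E(r_0\mid f)=q_0(f)/(a_0-1)$ in the TP-TP model, and it equals $1$ in the GP-TP model. So $\varphi$ has the required form. The ratio $\int\varphi p/\int p$ equals $\sigma^2$ plus the squared error of $\hat m$, and we estimate it as above.

(c) Consider the TP-TP model, and put $w_0=1/r_0$ and $w_j=(\nu_1-1)/r_j$. Up to a constant,
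\[
-h_1(r)=-\sum_{j=0}^J(a_j+1)\log w_j-\log\int\exp\Big\{-\sum_{j=0}^Jw_jq_j(f)\Big\}df .
\]
Let $\bar q_j(m,\Gamma)$ be the expectation of $q_j$ under $N(m,\Gamma\Gamma^T)$, where $\Gamma$ is lower triangular with positive diagonal. The integrand is Gaussian. By the Gibbs variational principle, minus the logarithm of the integral equals, up to a constant,
\[
\min_{m,\Gamma}\Big\{\sum_{j=0}^Jw_j\bar q_j(m,\Gamma)-\sum_k\log\Gamma_{kk}\Big\}.
\]
Minimizing over $w$ first gives $w_j=(a_j+1)/\bar q_j$. With this choice of $w$, it suffices to minimize within $\eps$ the function
\[
\Xi(m,\Gamma)=\sum_{j=0}^J(a_j+1)\log\bar q_j(m,\Gamma)-\sum_k\log\Gamma_{kk}.
\]

For $j\ge1$ we have $\bar q_j=1+|P_jm-y_j|^2+\|P_j\Gamma\|_F^2$. So the sum over $j\ge1$ has the form (\ref{U}), with point $k$ replaced by the entries of row $k$ of $(m,\Gamma)$. Copying points does not change the chain length. With $\varrho^2=1+|m|^2+\|\Gamma\|_F^2$, we have $\bar q_0\ge e^{-\poly}\varrho^2$, and hence
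\[
\Xi\ge-\poly+2\log\varrho+\sum_k\log(\varrho/\Gamma_{kk}).
\]
Since $\Xi(0,I)\le\poly$, we may restrict to the convex set on which $\varrho\le e^{\poly}$ and all $\Gamma_{kk}\ge e^{-\poly}$. There, apply Theorem 1 to the terms $j\ge1$, and (\ref{prior}) with a finer grid to the term $j=0$, each with accuracy $\eps/3$. Minimize each resulting convex function within $\eps/3$ by the ellipsoid method, and keep the best point.

In the GP-TP model, the term $j=0$ of $\Xi$ is replaced by the expectation of $f^TK^{-1}f/2$. This is already convex in $(m,\Gamma)$. It is at least $(n+2)\log\varrho-\poly$, so the same restriction applies. $\sharp$

\head{Proof of Theorem 3}: Let $O_1,\ldots,O_\tau$ now denote a longest chain in $\mathcal O$. It covers all $n$ points of the family. Number the points so that $l\in O_l\setminus(O_1\cup\cdots\cup O_{l-1})$. Every other point $k$ of $O_l$ then satisfies $k<l$ or $k>\tau$.

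\emph{The data.} Let $\mathcal A_1,\ldots,\mathcal A_\tau$ be nonempty sets of integers in $[-X,X]$, where $X\ge2$ is an integer. For each $l$ and each $\alpha\in\mathcal A_l$, take one curve with design $O_l$. Its response is $L^{2l}\alpha$ at point $l$, and $L^{2l-1}$ at the other points of $O_l$. Its exponent is $b_l=\nu_1+|O_l|/2$. Here $L=\lceil G^{C_0}\rceil$, where $G=X^A$ and $C_0$ is a large absolute constant. Note that $\tau\le J\le A$ and $n\le2A$. The exponents in $G^{O(1)}$ below are absolute and do not depend on $C_0$.

Write $f_l=L^{2l}g_l$ for $l\le\tau$, and $f_k=g_k$ for $k>\tau$. If $|g|\le L/2$, then $|f_k|\le L^{2l-1}/2$ for $k\in O_l\setminus\{l\}$. So the value of $q$ for the curve $(l,\alpha)$ is within a factor $4$ of
\[
L^{4l}\{(g_l-\alpha)^2+s_l^2\},\qquad s_l^2=L^{-4l}+(|O_l|-1)L^{-2}\le n/L^2 .
\]
Let $t_l$ be the distance from $g_l$ to $\mathcal A_l$, and put
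\[
\Lambda(g)=e^{-U(f)}\prod_{l}L^{4lb_l|\mathcal A_l|}s_l^{2b_l-1},\qquad
\ell(g)=\prod_l\frac{s_l^{2b_l-1}}{(t_l^2+s_l^2)^{b_l}} .
\]
Thus $\Lambda$ is a constant multiple of the likelihood. Apart from one nearest element, all members of $\mathcal A_l$ are at distance at least $1/2$ from $g_l$. Therefore
\begin{equation}\label{wells}
\begin{array}{ll}
\Lambda\le G^{O(1)}\ell&\mbox{if }|g|\le L/2,\\
\Lambda\ge G^{-O(1)}\ell&\mbox{if }\max_k|g_k|\le X+1,\\
\Lambda\le L^{4\tau A}&\mbox{everywhere.}
\end{array}
\end{equation}

(a) Take $\mathcal A_l=\{1,\ldots,m\}$, $X=m$ and $R=n^{1/2}mL^{2\tau}$. For fixed $\mathcal O$ and $\nu_1$, we have $A+\log R=O(J\log J)$. Consider the $m^\tau$ points with $g_l\in\mathcal A_l$ for $l\le\tau$ and $g_k=0$ for $k>\tau$. At each of them $\ell=\ell_0=\prod_ls_l^{-1}$. The segment between any two contains a point with some $t_l=1/2$, where $\ell\le4n\ell_0/L^2$. By (\ref{wells}), for large $C_0$, the value of $U$ there exceeds both end values by more than $1$. A convex function which is at least $U$ on the ball can therefore be within $1$ of $U$ at only one of the $m^\tau$ points.

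(b) Choose $K$ so that the prior density of $g$ is proportional to
\[
\pi_0(g)=\exp\{-|g|^2/X^2-L(g_1+\cdots+g_\tau)^2\}.
\]
This $K$ is rational. Call $(\alpha_l)\in\prod_l\mathcal A_l$ a solution if $\sum_l\alpha_l=0$. We bound the integral of $\Lambda\pi_0$ over three regions.

First, suppose that $|g|>L/2$ or $|g_1+\cdots+g_\tau|\ge1/2$. Then $\pi_0\le\exp\{-L/4-|g|^2/(2X^2)\}$. For large $C_0$, the integral over this region is at most
\[
L^{4\tau A}e^{-L/4}(3X)^n\le1/L .
\]

Second, suppose that $|g|\le L/2$ and some $t_l\ge1/(2\tau)$. The $l$th factor of $\ell$ is at most $s_l/(t_l^2+s_l^2)$. Its integral is at most $\pi|\mathcal A_l|$ over $\R$, and at most $4\tau s_l|\mathcal A_l|$ over $\{t_l\ge1/(2\tau)\}$. Each coordinate $k>\tau$ contributes at most $2X$, through $\pi_0$. So the integral over this region is at most $G^{O(1)}/L$.

Third, suppose that $(\alpha_l)$ is a solution, and consider the box given by $|g_l-\alpha_l|\le s_l$ for $l\le\tau$ and $|g_k|\le1$ for $k>\tau$. On it, $\ell\ge2^{-A}\prod_ls_l^{-1}$ and $\pi_0\ge\exp(-4n-\tau^2n/L)$. The integral over the box is at least $G^{-O(1)}$.

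Outside the first two regions, the elements $\alpha_l$ nearest to $g_l$ satisfy $|\sum_l\alpha_l|<1$, so they form a solution. Hence, for large $C_0$, if a solution exists, rounding a posterior draw finds one with probability at least $0.99$. Also $\int\Lambda\pi_0\ge G^{-O(1)}$ if a solution exists, and $\int\Lambda\pi_0\le G^{O(1)}/L$ otherwise. This integral is an explicit multiple of the marginal likelihood. So either task in (b) decides, with bounded error, whether a solution exists.

We finish with the usual splitting of Subset Sum; compare P\u{a}tra\c{s}cu and Williams (2010). By the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT, rETH gives $c_0>0$ such that Subset Sum with $h$ integers of $O(h)$ bits has no bounded-error algorithm with time $O(2^{c_0h})$. Split the integers into $\tau$ groups of size at most $\lceil h/\tau\rceil$. Let $\mathcal A_l$ be the set of subset sums of group $l$, and subtract the target from the elements of $\mathcal A_1$. A solution exists exactly when the Subset Sum instance has one.

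For fixed $\mathcal O$, we have $J=O(2^{h/\tau})$ and $N=O(J^2\log X)=O(h4^{h/\tau})$. The instance is built in time $O(N^C)$. An algorithm with time $O(N^{c\tau})$ would thus solve Subset Sum in time $2^{2ch}+2^{2Ch/\tau}$, up to a factor polynomial in $h$. This is a contradiction for $c=c_0/4$ and $\tau\ge4C/c_0$.

For the last assertion, take any Subset Sum instance with $h$ integers. Let $\tau=n=h$, with one integer in each group, and let $O_l=\{1,\ldots,l\}$ or $O_l=\{l\}$. Then $J\le2h$ and $\log L=O(h^2\log X)$, so the reduction takes polynomial time. A polynomial-time algorithm would give $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\sharp$

\head{Proof of Corollary 1}: A subfamily has no larger chain length, so Theorem 2 covers the bounded case. Otherwise, suppose that an algorithm has time $O(N^d)$. A member of $\mathcal D$ with $\tau\ge\max(\tau_0,d/c)$ then contradicts Theorem 3(b). $\sharp$

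\head{Proof of Theorem 4}: Maximum Cut is NP-hard on cubic graphs (Yannakakis, 1978). Take such a graph with $J$ vertices, $J$ large, and orient its edges arbitrarily. Let $n$ be the integer nearest to
\[
\frac{3(1-\lambda)J^6}{\log(1/\lambda)-(1-\lambda)J^{-4}} .
\]
Let $b_j\in\R^n$ be the signed incidence vector of vertex $j$, padded with zeros. Then $|b_j|^2=3$ and $\sum_jb_j=0$. For a set $S$ of vertices, $|\sum_{j\in S}b_j|^2$ is the size $\mathrm{cut}(S)$ of its cut. Take $y_j=J^3b_j$, $\phi=1$ and $K=J^{-4}I$.

Put $w_j=1/r_j$, $w_+=\sum_jw_j\le J$ and $S=\{j:w_j=1\}$. Integrating out $f$, the posterior probability of $S$ is proportional to
\[
\prod_j\big\{\Pr(w_j)\,w_j^{n/2}e^{-3J^6w_j/2}\big\}\,
\Big(1+\frac{w_+}{J^4}\Big)^{-n/2}
\exp\Big\{\frac{(1-\lambda)^2J^6\,\mathrm{cut}(S)}{2(J^4+w_+)}\Big\}.
\]
Below, the constants in $O(\cdot)$ depend only on the error law. Since $n=O(J^6)$, the middle factor is $\exp\{-nw_+/(2J^4)+O(1)\}$. The last exponent is $(1-\lambda)^2J^2\mathrm{cut}(S)/2+O(1)$. So, up to a constant, the log probability is
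\[
\frac{(1-\lambda)^2J^2}{2}\,\mathrm{cut}(S)+\frac{|S|}{2}\Big\{n\log\frac1\lambda-(1-\lambda)\Big(3J^6+\frac n{J^4}\Big)\Big\}+O(J).
\]
By the choice of $n$, the expression in braces is $O(1)$. There are $2^J$ sets $S$. Hence the posterior probability that $S$ is not a maximum cut is at most $\exp\{-(1-\lambda)^2J^2/2+O(J)\}$. A sampler would therefore find a maximum cut with probability at least $2/3$. $\sharp$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agrawal, S., Grazzi, S., Roberts, G.O., 2026. On micromodes in Bayesian posterior distributions and their implications for MCMC. arXiv:2602.06931.

Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., Shamir, O., 2017. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput. 46.

Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12.

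Brakensiek, J., Guruswami, V., 2025. Redundancy is all you need. Proc. STOC.

Cao, C., Shi, J.Q., Lee, Y., 2018. Robust functional regression model for marginal mean and subject-specific inferences. Stat. Methods Med. Res. 27.

Chen, X., Ge, D., Wang, Z., Ye, Y., 2014. Complexity of unconstrained $L_2$-$L_p$ minimization. Math. Program. 143.

Dr\`eze, J.H., 1977. Bayesian regression analysis using poly-t densities. J. Econometrics 6.

Gr\"otschel, M., Lov\'asz, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory Ser. A 69.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? J. Comput. System Sci. 63.

Jyl\"anki, P., Vanhatalo, J., Vehtari, A., 2011. Robust Gaussian process regression with a Student-t likelihood. J. Mach. Learn. Res. 12.

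Kent, J.T., Tyler, D.E., 1991. Redescending M-estimates of multivariate location and scatter. Ann. Statist. 19.

Koehler, F., Lee, H., Risteski, A., 2022. Sampling approximately low-rank Ising models: MCMC meets variational methods. Proc. COLT. arXiv:2202.08907.

Kook, Y., Vempala, S.S., 2024. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462.

Lov\'asz, L., Vempala, S., 2006. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. Proc. FOCS.

Montanari, A., Wu, Y., 2024. Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint.

Neal, R.M., 1997. Monte Carlo implementation of Gaussian process models for Bayesian regression and classification. Technical Report 9702, University of Toronto.

P\u{a}tra\c{s}cu, M., Williams, R., 2010. On the possibility of faster SAT algorithms. Proc. SODA.

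Rasmussen, C.E., Williams, C.K.I., 2006. Gaussian Processes for Machine Learning. MIT Press.

Richard, J.-F., Tompa, H., 1980. On the evaluation of poly-t density functions. J. Econometrics 12.

Seeger, M.W., Nickisch, H., 2011. Large scale Bayesian inference and experimental design for sparse linear models. SIAM J. Imaging Sci. 4.

\v{S}evera, P., 2023. The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.

Shah, A., Wilson, A.G., Ghahramani, Z., 2014. Student-t processes as alternatives to Gaussian processes. Proc. AISTATS.

Wang, Z., Noh, M., Lee, Y., Shi, J.Q., 2017a. A robust t-process regression model with independent errors. arXiv:1707.02014.

Wang, Z., Shi, J.Q., Lee, Y., 2017b. Extended t-process regression models. J. Statist. Plann. Inference 189.

Yannakakis, M., 1978. Node- and edge-deletion NP-complete problems. Proc. STOC.

\endgroup
\end{document}
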